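\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\def\R{\mathbb R}\def\P{\mathbb P}\def\Q{\mathbb Q}\def\E{\mathbb E}
\def\W{\mathbb W}\def\B{\mathbb B}\def\HH{\mathbb H}
\def\sF{\mathscr F}\def\sG{\mathscr G}\def\sL{\mathscr L}
\def\d{\mathrm d}\def\e{\mathrm e}\def\<{\langle}\def\>{\rangle}
\def\na{\nabla}\def\th{\theta}\def\ep{\varepsilon}\def\1{\mathbf 1}
\def\Var{\operatorname{Var}}\def\Cov{\operatorname{Cov}}
\def\tr{\operatorname{tr}}\def\av{\operatorname{av}}
\allowdisplaybreaks

\title{\bf TCI for SDEs with Dini continuous diffusion coefficients and critical drifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
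We prove $T_2(C)$, on a finite time interval and under the uniform metric, for SDEs whose diffusion matrix is bounded, uniformly elliptic and Dini continuous in space. The drift is the sum of a Lipschitz field and a field that is small in a scaling-critical Morrey norm, and solutions are obtained by truncating the latter. The Dini condition is sharp: for every concave modulus that violates it, $T_2(C)$ fails for some driftless equation whose time-dependent diffusion coefficient has that modulus.
\end{abstract}

\section{Introduction}

For probability measures $\mu,\nu$ on a Polish space $(E,\rho)$ and $p\ge1$, set
$$\W_p(\mu,\nu)=\inf_\pi\Big(\int\rho^p\,\d\pi\Big)^{1/p},\qquad H(\nu|\mu)=\int\log\frac{\d\nu}{\d\mu}\,\d\nu .$$
Here $\pi$ runs over the couplings of $\mu$ and $\nu$, and $H(\nu|\mu)=\infty$ unless $\nu\ll\mu$. The transportation cost inequality (TCI) $\mu\in T_p(C)$ means that $\W_p(\nu,\mu)^2\le 2CH(\nu|\mu)$ for every $\nu$.

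Talagrand \cite{T} proved $T_2(C)$ for Gaussian measures. For laws of SDEs with Lipschitz or dissipative coefficients, see \cite{DGW,U}. Irregular drifts have been treated by a change of variables. Bartl and Tangpi \cite{BT} considered dimension one. Suo, Yuan and Zhang \cite{SYZ} obtained $T_2(C)$ under the uniform metric when the diffusion coefficient $\sigma$ is elliptic and $C_b^2$ in space, and the drift is a Lipschitz field plus a bounded Dini continuous one. For drifts with an $L^p$ singularity they obtained $T_1(C)$. The $T_2(C)$ theorem of Bahlali, Mouchtabih and Tangpi \cite{BMT} concerns elliptic $\sigma$ with $\na\sigma\in L^{2(d+1)}_{\rm loc}$, and drifts that are bounded or lie in a part of the subcritical range $L^q_tL^p_x$, $d/p+2/q<1$. In these works $\sigma$ has at least one weak derivative.

This paper determines which spatial moduli of continuity $\phi$ of a uniformly elliptic diffusion matrix guarantee $T_2(C)$ under the uniform metric. For concave $\phi$, and coefficients measurable in time, the necessary and sufficient condition is
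$$\int_0^1\frac{\phi(r)}r\,\d r<\infty .$$
The positive result also allows scaling-critical drifts, such as those in $L^q_tL^p_x$ with $d/p+2/q=1$ and $2<p,q<\infty$, and small drifts of Hardy type in dimension $d\ge3$. It contains both parts of the $T_2(C)$ theorem of \cite{SYZ}.

The main step is a gradient estimate on path space that involves no derivative of $\sigma$. To prove it, we observe the path through Gaussian noise of decreasing strength. This is Eldan's stochastic localization \cite{El} in its filtering form \cite{EM}; see also \cite{BBD}. The idea of differentiating the localization equation comes from the Brownian transport map of Mikulincer and Shenfeld \cite{MS}. We compare the posterior covariance at each scale with that of a Gaussian process. The errors can be summed, uniformly along the path, under the Dini condition.

Section 2 reduces $T_2(C)$ to a Poincar\'e inequality and a tail bound. Section 3 states the two theorems. The inequality is proved in Section 4 and its sharpness in Section 5.

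\section{A general result}

Let $\Omega_T=C([0,T];\R^d)$, with uniform metric $\rho_T$, coordinate process $X$ and filtration $(\sF_t)$. A \emph{cylinder function} is $F=f(X_{t_1},\dots,X_{t_n})$ with $f\in C_b^\infty$, and we put
$$|\na F|=\sum_{i=1}^n|\na_if|(X_{t_1},\dots,X_{t_n}).$$
We write $\B_r(x)$ for a ball, $\B_r=\B_r(0)$, $Q_r(s,x)=[s,s+r^2)\times\B_r(x)$ and $\<z\>=(1+|z|^2)^{1/2}$.

By \cite[Lemmas 2.1 and 2.2]{DGW}, $T_2(C)$ passes to weak limits, and it passes to images under an $L$-Lipschitz map with constant $L^2C$. The next lemma is a form of the known duality between gradient and Wasserstein bounds; compare \cite{Ku}.

\begin{lem}\label{curve}
Let $(\mu_s)_{s\in[0,1]}$ be probability measures on $\Omega_T$. Suppose that, for every cylinder function $F$, the map $s\mapsto\mu_s(F)$ is $C^1$ and $|\frac{\d}{\d s}\mu_s(F)|\le L\mu_s(|\na F|^2)^{1/2}$. Then $\W_2(\mu_0,\mu_1)\le L$.
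\end{lem}

\begin{proof}
Project onto finitely many times. For test functions $f(s,y)$ vanishing near $s=0$ and $s=1$,
$$\Big|\int_0^1\mu_s(\partial_sf)\,\d s\Big|\le L\Big(\int_0^1\mu_s(|\na f|^2)\,\d s\Big)^{1/2}.$$
By the Hahn--Banach theorem, the projected curve solves a continuity equation with a velocity $(v_i)$ such that $\int_0^1\mu_s(\max_i|v_i|^2)\d s\le L^2$. The superposition principle \cite[Theorem 8.2.1]{AGS} gives a random integral curve of $v$ with these marginals. Its endpoints form a coupling of cost at most $L^2$ for the maximum metric. Now interpolate linearly, refine the partition, and use the lower semicontinuity of $\W_2$.
\end{proof}

Cattiaux and Guillin \cite{CG} used the Poincar\'e inequality to transport the bounded part of a density. We make the truncation with a stopping time.

\begin{lem}\label{general}
Let $\P^{s,y}$ be the laws of a uniformly elliptic diffusion on $[0,T]$ with $C_b^\infty$ coefficients, and let $\P=\P^{0,x}$. Suppose that, for all cylinder functions $F$,
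\begin{equation}\label{PG}
\Var_\P(F)\le C_1\E|\na F|^2,\qquad \sup_{s,y}\E^{s,y}\exp\Big(c\sup_{s\le t\le T}|X_t-y|^2\Big)\le C_2,
\end{equation}
where $c>0$. Then $\P\in T_2(C)$, with $C$ depending only on $C_1,C_2,c$.
\end{lem}

\begin{proof}
Let $H=H(\Q|\P)<\infty$. The density process $D_t$ of $\Q$ is a continuous martingale with $D_0=1$. Let $\tau$ be the minimum of $T$ and its exit time from $(\frac12,2)$, and let $\Q'=D_\tau\P$. Since $(u-1)^2\le4(u\log u-u+1)$ on $[0,2]$,
$$\E(D_\tau-1)^2\le4H,\qquad \Q(\tau<T)\le2\P(\tau<T)\le32H.$$
The measures $\mu_s=(1-s)\P+s\Q'$ dominate $\P/2$. Hence
$$\Big|\frac{\d}{\d s}\mu_s(F)\Big|^2\le4H\Var_\P(F)\le8C_1H\,\mu_s(|\na F|^2),$$
and Lemma \ref{curve} gives $\W_2(\Q',\P)^2\le8C_1H$.

The measures $\Q$ and $\Q'$ agree on $\sF_\tau$. Couple them identically up to $\tau$ and conditionally independently afterwards. Under $\Q'$ the continuation has law $\P^{\tau,X_\tau}$. Let $H_\tau$ be the relative entropy of the $\Q$-continuation with respect to this law. The chain rule gives $\E_\Q H_\tau\le H$. By the entropy inequality and \eqref{PG}, the conditional mean of $\sup_{t\ge\tau}|X_t-X_\tau|^2$ is at most $c^{-1}(H_\tau+\log C_2)$ under both continuations. It vanishes on $\{\tau=T\}$. Thus $\W_2(\Q,\Q')^2\le4c^{-1}(1+32\log C_2)H$.
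\end{proof}

\section{TCI for SDEs with singular coefficients}

\subsection{$T_2(C)$ for Dini continuous diffusion and critical drift}

Fix $T>0$ and consider, with Borel coefficients, the equation
\begin{equation}\label{sde}
\d X_t=\{B_t(X_t)+b_t(X_t)\}\d t+\sigma_t(X_t)\d W_t,\qquad t\in[0,T].
\end{equation}
A \emph{modulus} is a continuous, nondecreasing, concave function $\phi$ on $[0,\infty)$ with $\phi(0)=0$. Let $\mathscr D$ be the set of moduli with $\int_0^1\phi(r)r^{-1}\d r<\infty$. Put $a=\sigma\sigma^*$. We assume the following, for some $K\ge1$ and $\phi\in\mathscr D$ and for all $t,x,y$.
\begin{enumerate}
\item[(A1)] $K^{-1}I\le a_t(x)\le KI$ and $\|a_t(x)-a_t(y)\|\le\phi(|x-y|)$.
\item[(A2)] $|B_t(0)|\le K$ and $|B_t(x)-B_t(y)|\le K|x-y|$.
\end{enumerate}
The field $b$, extended by zero for $t\notin[0,T]$, is measured by
$$\|b\|_{p,R}=\sup_{0<r\le R,\ s\in\R}r\Big(\frac1{r^2}\int_s^{s+r^2}\sup_x\frac1{|\B_r|}\int_{\B_r(x)}|b_t(y)|^p\,\d y\,\d t\Big)^{1/p}.$$

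For bounded $b$, equation \eqref{sde} is weakly well posed \cite[Chapters 7 and 10]{SV}. In general, let $\P^x_n$ be the law of the solution started at $x$ when $b$ is replaced by $b\1_{\{|b|\le n\}}$.

\begin{thm}\label{main}
Assume (A1) and (A2), and let $p>2$. There is $\delta=\delta(d,p,K,\phi,T)>0$ such that the following hold whenever $\|b\|_{p,R}\le\delta$ for some $R\in(0,1]$.

(1) For each $x$, the sequence $(\P_n^x)$ is tight. Every limit point $\P^x$ is the law of a weak solution of \eqref{sde}, and
$$\W_2(\Q,\P^x)^2\le CH(\Q|\P^x)$$
for all probability measures $\Q$ on $(\Omega_T,\rho_T)$, where $C=C(d,p,K,\phi,T,R)$. If a weak solution started at $x$ satisfies
\begin{equation}\label{energy}
\int_0^T|b_t(X_t)|^2\d t<\infty\quad\text{a.s.},
\end{equation}
then its law is the only limit point.

(2) Suppose that $\sup_{r\le1}r^{-\alpha}\|b\|_{p,r}<\infty$ for some $\alpha\in(0,1]$. Then a solution satisfying \eqref{energy} exists for each $x$, and there is $C'$ such that
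\begin{equation}\label{lip}
\W_2(\P^x,\P^y)\le C'|x-y|,\qquad x,y\in\R^d.
\end{equation}
Moreover, $\P^\mu=\int\P^x\mu(\d x)$ satisfies $T_2(C_1)$ for some $C_1$ if and only if the initial law $\mu$ satisfies $T_2(C_2)$ for some $C_2$.
\end{thm}

\begin{rem}
For $2<p,q<\infty$ with $d/p+2/q\le1$, H\"older's inequality gives
$$\|b\|_{p\wedge q,R}\le CR^{1-d/p-2/q}\sup_s\|b\|_{L^q([s,s+R^2];L^p)}.$$
Part (1) therefore applies to all such drifts, of any size, including those with $d/p+2/q=1$. For $d\ge3$ it also applies to $b\in C([0,T];L^d)$, and to $|b_t(x)|\le\delta'/|x|$ with $\delta'$ small. The solvability of equations with critical drifts is studied in \cite{RZ,Ki,Kr2}. Part (2) applies when $d/p+2/q<1$, and to all bounded measurable $b$.
\end{rem}

\begin{rem}
Compared with the $T_2(C)$ theorem of \cite{SYZ}, the drift $b$ need be neither continuous nor bounded, and Dini continuity replaces two bounded derivatives of $\sigma$. The $T_1(C)$ theorem of \cite{SYZ} concerns drifts $b_1+b_2$ with $b_1\in L^p$. It improves to $T_2(C)$ when $p>d\vee2$ and $b_2$ is Lipschitz plus bounded. We make no claim for their more general $b_2$. Condition (A1) and the Sobolev condition of \cite{BMT} do not imply each other.
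\end{rem}

\subsection{Sharpness of the Dini condition}

\begin{thm}\label{sharp}
Let $d\ge1$ and $T>0$, and let $\phi$ be a modulus not in $\mathscr D$. There is a Borel matrix field $a$, smooth in $x$ for each $t$, with
$$\tfrac12I\le a\le2I,\qquad\|a_t(x)-a_t(y)\|\le\phi(|x-y|),$$
for which the following holds. For every starting point, the unique law of $\d X_t=\sqrt{a_t(X_t)}\,\d W_t$ on $(\Omega_T,\rho_T)$ fails $T_2(C)$ for all $C<\infty$.
\end{thm}

\begin{rem}
Mollifying this example shows that, even for smooth $\sigma$, the $T_2$ constant cannot be bounded in terms of $T$ and the ellipticity bounds alone. In particular, the constant displayed in Proposition 2 of the preprint version of \cite{BMT} must also depend on the regularity of $\sigma$.
\end{rem}

\section{Proof of Theorem \ref{main}}

\subsection{A gradient estimate for the equation without drift}

In Sections 4.1--4.3, $a\in C_b^\infty([0,\infty)\times\R^d)$ satisfies (A1), and $X=X^x$ solves $\d X_t=\sqrt{a_t(X_t)}\,\d W_t$ with $X_0=x$. Enlarging $\phi$, we assume $\phi(r)\ge r$. The positive constants $C,c$ depend only on $d,K,\phi$ and the exponents involved. In particular they do not depend on derivatives of $a$.

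\begin{prp}\label{grad}
For $q>1$ and $T>0$ there is $L=L(d,K,\phi,q,T)$ such that
\begin{equation}\label{G}
|\na_x\E F(X^x)|\le L\big(\E|\na F|^q(X^x)\big)^{1/q}
\end{equation}
for all $x$ and all cylinder functions $F$ on $\Omega_T$.
\end{prp}

We use two classical facts about solutions of $\partial_tu+\frac12\tr(a\na^2u)+\<\beta,\na u\>+\kappa u=0$.
\begin{enumerate}
\item[(P1)] Suppose that the equation holds on $Q_r$, $r\le1$, and that $r|\beta|+r^2|\kappa|\le C$ there. Then, on $Q_{3r/4}$,
$$r|\na u|+r^{1/2}[u]_{C^{1/2}}+r^{3/2}[\na u]_{C^{1/2}}\le C\sup_{Q_r}|u|,$$
with parabolic H\"older seminorms. This follows from the $W^{1,2}_m$ estimates of \cite{Kr1} and Sobolev embedding.
\item[(P2)] If $u\ge0$ is a solution on $[s,t')\times\R^d$ and $s<t<t'$, then $\sup_{\B_r}u_t\le C'\inf_{\B_r}u_s$. Here $C'$ depends only on $d,K,r$, two-sided bounds for $t-s$ and $t'-t$, and local bounds for $\beta,\kappa$. This is the Harnack inequality of \cite{KS}.
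\end{enumerate}

\begin{lem}\label{onetime}
For $q>1$, $0<t\le1$ and bounded Borel $f$,
$$|\na_x\E f(X_t)|\le Ct^{-1/2}\|f(X_t)\|_{L^q}.$$
\end{lem}

\begin{proof}
Let $u(s,y)=\P^{s,y}(X_t\in A)$, $r_j=2^{-j}\sqrt t$ and $m_j=\sup_{Q_{r_j}(0,x)}u$. For $0<\ep\le\frac14$ and $(s,y)\in Q_{r_{j+1}}(0,x)$, (P1) and the rescaled (P2) give
$$u(s,y)\le u(s+\ep r_j^2,y)+C\ep^{1/4}m_j\le C_\ep u(0,x)+C\ep^{1/4}m_j.$$
Given $n$, choose $\ep$ with $C\ep^{1/4}\le2^{-n}$. Then $m_j\le2^{-nj}+C_nu(0,x)$. Taking $2^{-nj}$ comparable to $u(0,x)$, we get from (P1) that
$$\sqrt t\,|\na u(0,x)|\le C2^jm_j\le C_nu(0,x)^{1-1/n}.$$
Let $p(s,x;t,y)$ be the transition density and $S(y)=\sqrt t\,\partial_{x_i}\log p(0,x;t,y)$. The choice $A=\{\pm S>\lambda\}$ gives $\P(\pm S(X_t)>\lambda)\le C_n\lambda^{-n}$. All moments of $S(X_t)$ are therefore bounded, and H\"older's inequality completes the proof.
\end{proof}

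Next we need a mixing estimate for Feynman--Kac operators. Similar drift and minorization arguments appear in \cite{Wh}. Write $\|f\|_{(\alpha)}=\sup_z\e^{-\alpha\<z\>}|f(z)|$. On an interval $[0,N]$ of any length, let
\begin{equation}\label{FKop}
\sL_t=\tfrac12\tr(\tilde a_t\na^2)+\<\beta_t,\na\>+\kappa_t-\tfrac12|z|^2,\qquad|\beta_t(z)|+|\kappa_t(z)|\le\<z\>.
\end{equation}
Here $\tilde a$ satisfies (A1), and the coefficients are smooth in $z$, with derivatives continuous in $(t,z)$. Let $S^0_{s,t}$ be the Feynman--Kac operators of $\sL$. Define
$$\psi^0_t=S^0_{t,N}1,\quad M_t=\sup\psi_t^0,\quad\psi_t=\frac{\psi_t^0}{M_t},\quad S_{s,t}=\frac{M_t}{M_s}S^0_{s,t},\quad\pi_t(f)=\frac{S_{0,t}f(0)}{\psi_0(0)}.$$
Thus $S_{s,t}\psi_t=\psi_s$, $\pi_sS_{s,t}=\pi_t$ and $\pi_t(\psi_t)=1$.

\begin{lem}\label{mix}
Let $\alpha\ge0$. With constants independent of $N$, we have $\psi_0(0)\ge c$, $\|\na\psi_t\|_{(1)}\le C$ and $\pi_t(\e^{\alpha\<\cdot\>})\le C$. For $s<t$, the function $g=S_{s,t}f-\pi_t(f)\psi_s$ satisfies
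\begin{equation}\label{mixing}
\|g\|_{(\alpha+1)}+\|\na g\|_{(\alpha+1)}\le C(t-s)^{-1/2}\e^{-c(t-s)}\|f\|_{(\alpha)}.
\end{equation}
\end{lem}

\begin{proof}
\emph{Short times.} For affine $\alpha(\cdot)$, the function $\exp\{\alpha(s)\<z\>+C(t-s)\}$ is a supersolution when $C$ is large, because of the term $-|z|^2/2$. Hence
\begin{equation}\label{short}
\|S^0_{s,t}f\|_{(\alpha')}\le C\|f\|_{(\alpha)}
\end{equation}
for $t-s\le3$ if $\alpha'=\alpha$, and for $1\le t-s\le3$ with any real $\alpha,\alpha'$. Applying (P1) with radius $\frac12\min\{\sqrt{t-s},\<z\>^{-1}\}$ gives
\begin{equation}\label{short2}
\|\na S^0_{s,t}f\|_{(\alpha+1)}\le C(t-s)^{-1/2}\|f\|_{(\alpha)},\qquad t-s\le3.
\end{equation}

\emph{Normalization.} For $t>N$ put $\sL_t=\Delta/2$ and $\psi^0_t=1$. By (P2), $\sup_{\B_r}\psi^0_{t+1}\le C_r\inf_{\B_r}\psi_t^0$. For $t\le N-1$, \eqref{short} then gives
$$M_t\le C\|\psi^0_{t+1}\|_{(1)}\le C\e^{-r}M_{t+1}+C_r\psi_t^0(0).$$
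Since $\psi^0_t(0)\ge c\psi^0_{t+1}(0)$, a large $r$ yields
$$\frac{M_t}{\psi^0_t(0)}\le\frac12\,\frac{M_{t+1}}{\psi^0_{t+1}(0)}+C.$$
This ratio is bounded for $t\ge N-1$, and hence for all $t$. Consequently $M_{t+1}\le C_r\inf_{\B_r}\psi^0_t$. Together with \eqref{short}, this shows that $M_s/M_t\le C$ for $|s-t|\le3$, and that $\inf_{\B_r}\psi_t\ge c_r$. Thus \eqref{short} and \eqref{short2} also hold for $S$. The bound on $\na\psi_t$ follows from (P1).

\emph{Long times.} For $t\le N-1$ consider the Markov kernel $\mathcal K_tf=S_{t,t+1}(\psi_{t+1}f)/\psi_t$, and let $\mathcal V_t=1/\psi_t\ge1$. By \eqref{short}, $\psi_t\le S_{t,t+1}1\le C\e^{-\<z\>}$. Therefore
$$\mathcal V_t\ge c\e^{\<z\>},\qquad\mathcal K_t\mathcal V_{t+1}\le C\e^{-\<z\>}\mathcal V_t\le\tfrac12\mathcal V_t+C.$$
Iterating the second inequality gives $S_{s,s+n}1\le C$. With \eqref{short}, this proves the bound on $\pi_t$. For $z\in\B_r$ and $f\ge0$, (P2) gives
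$$\mathcal K_tf(z)\ge c_rS_{t+1/2,t+1}(\psi_{t+1}f)(0).$$
The measure on the right has mass $c_r\psi_{t+1/2}(0)\ge c_r'$.

These are the drift and minorization conditions of Harris' theorem, in the form of \cite[Lemma 2.1 and Theorem 3.1]{HM}. The proof there concerns a single step, and is unchanged when the Lyapunov function varies with the step. It gives a fixed $\gamma>0$ such that
$$|\mathcal K_tf|_t\le(1-c)|f|_{t+1},\qquad\text{where }|f|_t=\inf_{\lambda\in\R}\sup\frac{|f-\lambda|}{1+\gamma\mathcal V_t}.$$
Apply this repeatedly to $f/\psi_{s+n}$. For some constant $\lambda$ we obtain
$$\|S_{s,s+n}f-\lambda\psi_s\|_{(0)}\le C\e^{-cn}\|f\|_{(0)}.$$
Integration against $\pi_s$ shows that $\lambda$ can be replaced by $\pi_{s+n}(f)$.

For $t-s>3$, \eqref{mixing} follows by writing $S_{s,t}=S_{s,s+1}S_{s+1,s+n}S_{s+n,t}$ with $1\le t-s-n<2$. For $t-s\le3$ it follows directly from \eqref{short} and \eqref{short2}.
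\end{proof}

\subsection{Noisy observation of the path}

Let $T\le1$ and $\HH=L^2([0,T];\R^d)$. Let $\Xi(\th,t)$ be an $\R^d$-valued Brownian sheet independent of $W$. Then $\<\Xi_\th,g\>=\int_0^T\<g_t,\Xi(\th,\d t)\>$ defines a cylindrical Brownian motion on $\HH$. We observe
$$Y_\th=\th X+\Xi_\th,\qquad\th\ge0.$$
Let $(\sG_\th)$ be the filtration of $Y$ and $\E_\th=\E[\,\cdot\,|\sG_\th]$. By Bayes' formula and integration by parts, the conditional law of $X$ has, with respect to the law of $X^x$, a density proportional to
\begin{equation}\label{bayes}
\xi\mapsto\exp\Big(\int_0^T\<y_t,\d\xi_t\>-\frac\th2\int_0^T|\xi_t|^2\d t\Big),
\end{equation}
where $y_t=\th\int_t^TX_s\d s+\Xi(\th,T)-\Xi(\th,t)$.

Let $m_\th$ be the mean of this law, and let $\Sigma_\th$ be its covariance operator, with kernel $\Sigma_\th(t,s)$. Fix a unit vector $v$, which we also regard as a constant path. Let $n_\th$ be the derivative of $m_\th$ with respect to $x$ in the direction $v$, with $y$ held fixed. Put $J=\na_vX^x$ and $\ell_\th=\E_\th\<\Xi_\th,J\>$. Differentiating \eqref{bayes} along $\xi=X^x$ gives
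$$n_\th=\E_\th J+\Cov_\th(X,\<\Xi_\th,J\>).$$
The innovation $\hat\Xi_\th=Y_\th-\int_0^\th m_{\th'}\d\th'$ is a cylindrical $(\sG_\th)$-Brownian motion. The filtering equations \cite{FKK} read
\begin{equation}\label{filter}
\d m_\th=\Sigma_\th\,\d\hat\Xi_\th,\qquad\d\ell_\th=\<n_\th,\d\hat\Xi_\th\>.
\end{equation}
Also, $\ell_\th$ is a function of $Y_\th$. For bounded $\Psi$, the Cameron--Martin formula gives
\begin{equation}\label{score}
\na_v\E\Psi(Y_\th)=\E[\Psi(Y_\th)\ell_\th].
\end{equation}

\begin{lem}\label{scorebd}
For $m<\infty$ and $\th\ge1$, we have $\|\ell_\th\|_{L^m}\le C\th^{1/4}$.
\end{lem}

\begin{proof}
Assume $m>1$, and let $q=m/(m-1)$ and $1<q_0<q$. Put $G(\xi)=\E\Psi(\th\xi+\Xi_\th)$. By the Cameron--Martin formula and H\"older's inequality,
$$|G(\xi')-G(\xi)|\le C\lambda\e^{C\lambda^2}\big(\E|\Psi(\th\xi+\Xi_\th)|^q\big)^{1/q},\qquad\lambda=\sqrt\th\,|\xi'-\xi|_\HH.$$
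Let $t_j=c_02^{-j}\th^{-1/2}$ and $X^j_t=X_{t\vee t_j}$. Then
$$\sqrt\th\,|X^j-X|_\HH\le2c_02^{-j}\,t_j^{-1/2}\sup_{t\le t_j}|X_t-x|.$$
The variables $t_j^{-1/2}\sup_{t\le t_j}|X_t-x|$ have uniform Gaussian tails. For small $c_0$, H\"older's inequality therefore gives
$$\|G(X^j)-G(X)\|_{L^{q_0}}\le C2^{-j}\|\Psi(Y_\th)\|_{L^q}.$$
Write $G(X)=G(X^0)+\sum_{j\ge1}\{G(X^j)-G(X^{j-1})\}$. The $j$th term depends only on the path after $t_j$. By the Markov property and Lemma \ref{onetime}, the gradient of its expectation is at most $Ct_j^{-1/2}2^{-j}\|\Psi(Y_\th)\|_{L^q}$. The series of gradients converges uniformly in $x$, and its sum is at most $C\th^{1/4}\|\Psi(Y_\th)\|_{L^q}$. Now use \eqref{score} and duality.
\end{proof}

We compare $\Sigma_\th$ with a Gaussian covariance. Let $\bar a_t=a_t(X_t)$. On $\HH$ define $A=-\partial_t\bar a_t^{-1}\partial_t$, with a Dirichlet condition at $0$ and a Neumann condition at $T$. This operator is random, but it does not depend on $\th$. For $\th\ge1$ and $h=\th^{-1/2}$ set
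\begin{gather*}
[f]_{t,h}=\sup_{s\in[0,T]}\frac{h^{1/2}|f_s-f_t|}{h+|s-t|},\qquad\eta(\th,t)=1+[X]_{t,h}^2+[\th^{-1/2}\Xi(\th,\cdot)]_{t,h}^2,\\
\ep(\th)=\phi(\th^{-1/8}),\qquad k_\th(t,s)=h^{-1}\e^{-c_1|t-s|/h}.
\end{gather*}
The triangle inequality gives
\begin{equation}\label{slow}
\eta(\th,s)\le4(1+|s-t|/h)^2\eta(\th,t).
\end{equation}

\begin{lem}\label{post}
There are $c_1,\delta_0>0$ such that, for all $\th\ge1$, we have $\th|(A+\th)^{-1}(t,s)|\le Ck_\th(t,s)$. If $\ep(\th)\sup_t\eta(\th,t)\le\delta_0$, then also
\begin{align}
\th\,|\Sigma_\th(t,s)-(A+\th)^{-1}(t,s)|&\le C\ep(\th)\eta(\th,t)k_\th(t,s),\label{post1}\\
|(\th\Sigma_\th v-v+n_\th)(t)|&\le C\ep(\th)\eta(\th,t).\label{post2}
\end{align}
\end{lem}

\begin{proof}
Fix $X$ and $\Xi$. Measure time in units of $h$ and space in units of $r=\sqrt h$. Then $\th$ becomes $1$, the horizon becomes $N=T/h$, and $a$ has modulus $\phi(r\,\cdot)$. In \eqref{bayes} we now have $y_t=\int_t^NX_s\d s+w_N-w_t$, where $w$ is the rescaled noise. Writing $\eta_t$ for $\eta(\th,ht)$, we have
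\begin{equation}\label{incr}
|X_s-X_t|+|w_s-w_t|\le2(1+|s-t|)\sqrt{\eta_t}.
\end{equation}
Put $\ep=\phi(\sqrt r)$ and $e_t=\ep\eta_t$. By \eqref{slow}, $e_s$ can be replaced by $Ce_t$ next to a factor $\e^{-c|t-s|}$, at the price of decreasing $c$. We do this without further comment.

\emph{Step 1: the Gaussian problem.} Solve
$$R'=R\bar aR-I,\quad R_N=0,\qquad\partial_t\Phi_{t,s}=-\bar a_tR_t\Phi_{t,s},\quad\Phi_{s,s}=I.$$
The form $\<R_tz,z\>$ is the minimum of $\int_t^N(\<\bar a^{-1}\xi',\xi'\>+|\xi|^2)$ over paths with $\xi_t=z$. Hence $c\min\{1,N-t\}I\le R_t\le CI$. Along $z'=-\bar aRz$ we have $\frac{\d}{\d t}\<Rz,z\>\le-|z|^2$. It follows that $\|\Phi_{t,s}\|\le C\e^{-c(t-s)}$ for $t\ge s$.

Define, by Riemann--Stieltjes integrals,
$$\mathsf q_t=\int_t^N\Phi_{s,t}^*(\d w_s+R_s\d X_s),\qquad\zeta_t=\int_0^t\Phi_{t,s}(\bar a_s\mathsf q_s\d s-\d X_s),$$
and put $\mathsf p=\mathsf q-R\zeta$ and $\gamma=X+\zeta$. Differentiation gives $\d\zeta=\bar a\mathsf p\,\d t-\d X$ and $\d\mathsf p=\zeta\,\d t-\d w$, with $\mathsf p_N=0$. Thus
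$$\gamma_0=x,\qquad\gamma'=\bar a\mathsf p,\qquad\mathsf p_t=y_t-\int_t^N\gamma_s\d s.$$
The integrands of $\d w$ and $\d X$ above, and their derivatives in $s$, decay exponentially in $|s-t|$. Integration by parts and \eqref{incr} therefore give $|\mathsf p_t|^2+|\zeta_t|^2\le C\eta_t$.

The weight \eqref{bayes} is proportional to $\exp(\int\<\mathsf p,\d\xi\>-\frac12\int|\xi-\gamma|^2)$. By Girsanov's theorem, the posterior law of $Z=\xi-\gamma$ is the normalized Feynman--Kac law of the operator \eqref{FKop}, started at $0$, with
$$\tilde a_t(z)=a_t(\gamma_t+z),\qquad\beta=(\tilde a-\bar a)\mathsf p,\qquad\kappa=\tfrac12\<(\tilde a-\bar a)\mathsf p,\mathsf p\>.$$
If $x$ is changed to $x+z$ with $y$ fixed, we may keep $\bar a,\gamma,\mathsf p$ and start $Z$ at $z$.

Let $\bar\sL$ be this operator with $\tilde a$ replaced by $\bar a$. It corresponds to the Gaussian prior with covariance $A^{-1}$, whose posterior covariance is $(A+1)^{-1}$. The function $\bar\psi_t(z)=\e^{-\<R_tz,z\>/2}$ satisfies $(\partial_t+\bar\sL)\bar\psi=-\frac12\tr(\bar aR)\bar\psi$. So in the Gaussian case $Z$ has drift $-\bar aRZ$, and for $t\ge s$,
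\begin{equation}\label{gauss}
(A+1)^{-1}(t,s)=\Phi_{t,s}\bar\Sigma_s,\qquad\bar\Sigma_s=\int_0^s\Phi_{s,u}\bar a_u\Phi_{s,u}^*\d u.
\end{equation}
This proves the first assertion. The path $v-\Phi_{\cdot,0}v$ satisfies both boundary conditions, and $(R\Phi_{\cdot,0})'=-\Phi_{\cdot,0}$. Hence
\begin{equation}\label{cancel}
(A+1)^{-1}v=v-\Phi_{\cdot,0}v.
\end{equation}

\emph{Step 2: the posterior drift.} Assume $\sup_te_t\le\delta_0\le1$. Since $\ep\ge\sqrt r$, we have $\sqrt r|\zeta_t|\le C$. By concavity,
$$\|\tilde a_t(z)-\bar a_t\|\le\phi(r|z+\zeta_t|)\le\ep(1+\sqrt r|z+\zeta_t|)\le C\ep\<z\>.$$
So $\|\tilde a_t-\bar a_t\|+|\beta_t|+|\kappa_t|\le Ce_t\<z\>$, and Lemma \ref{mix} applies when $\delta_0$ is small.

The measure $\pi_t$ has bounded exponential moments, $\pi_t(\psi_t)=1$ and $\psi_t\le1$. It therefore gives mass at least $\frac12$ to a fixed ball, and $c\le\pi_t(\bar\psi_t)\le C$. Replace $M_t$ by $M_t/\pi_t(\bar\psi_t)$ in the definitions of $\psi,S,\pi$. The estimates of Lemma \ref{mix} remain true, and now $\pi_t(\bar\psi_t)=1$ and $\psi_N=\bar\psi_N=1$. The new $M_t$ equals $\psi_0^0(0)/S^0_{0,t}\bar\psi_t(0)$, which is $C^1$ in $t$. Thus $S$ is generated by $\sL_t+M_t'/M_t$.

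Set $f_t=(\partial_t+\sL_t+M_t'/M_t)\bar\psi_t$. This is a scalar multiple of $\bar\psi_t$ plus $(\sL_t-\bar\sL_t)\bar\psi_t$, and the second term is $O(e_t\<z\>^3)$. Since $\pi_t(f_t)=\frac{\d}{\d t}\pi_t(\bar\psi_t)=0$, the scalar is $O(e_t)$. So $\|f_t\|_{(1)}\le Ce_t$. Duhamel's formula $\psi_s-\bar\psi_s=\int_s^NS_{s,t}f_t\,\d t$ and \eqref{mixing} give
$$\|\psi_s-\bar\psi_s\|_{(2)}+\|\na(\psi_s-\bar\psi_s)\|_{(2)}\le Ce_s.$$

Under the posterior, $Z$ is a diffusion with matrix $\tilde a$ and drift
$$\beta+\tilde a\na\log\psi=-\bar aRz+D/\psi,\qquad D=(\beta+\bar aRz)\psi+\tilde a\na\psi.$$
With $\bar\psi$ in place of $\psi$, the field $D$ would equal $(\beta+(\bar a-\tilde a)Rz)\bar\psi$. Hence $\|D_t\|_{(3)}\le Ce_t$.

\emph{Step 3: moments.} In this step expectations refer to the posterior. The law of $Z_t$ is $\psi_t\pi_t$, so
$$\E\big[\<Z_t\>\,|D_t/\psi_t|(Z_t)\big]=\pi_t(\<z\>|D_t|)\le Ce_t,\qquad\E\|\tilde a_t(Z_t)-\bar a_t\|\le Ce_t.$$
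It\^o's formula for $Z$ and $ZZ^*$, with variation of constants, gives
$$|\E Z_s|+\|\Cov(Z_s)-\bar\Sigma_s\|\le Ce_s.$$
For $t\ge s$, variation of constants also gives
$$\E[Z_t|Z_s=z]=\Phi_{t,s}z+\int_s^t\Phi_{t,u}\pi_u(D_u)\,\d u+\frac{g_{s,t}(z)}{\psi_s(z)},$$
where $g_{s,t}=\int_s^t\Phi_{t,u}\{S_{s,u}D_u-\pi_u(D_u)\psi_s\}\d u$. The middle term does not depend on $z$. By \eqref{mixing},
$$\|g_{s,t}\|_{(4)}+\|\na g_{s,t}\|_{(4)}\le Ce_s\e^{-c(t-s)}.$$
Consequently
$$\Cov(Z_t,Z_s)=\Phi_{t,s}\Cov(Z_s)+\pi_s\big(g_{s,t}\,(z-\E Z_s)^*\big)=\Phi_{t,s}\bar\Sigma_s+O(e_s\e^{-c(t-s)}).$$
By \eqref{gauss} and symmetry, this is \eqref{post1}. Differentiating the conditional mean at $s=0$, $z=0$ gives $n(t)=\Phi_{t,0}v+O(e_t)$. With \eqref{post1} and \eqref{cancel}, this yields \eqref{post2}.
\end{proof}

The supremum of $\eta(\th,\cdot)$ is typically of order $\log\th$, and the Dini condition leaves no room for such a loss. We therefore sum over the scales before taking the supremum in time. For $k\ge1$ let $I_k=(4^{k-1},4^k]$ and $\eta_k(t)=\sup_{\th\in I_k}\eta(\th,t)$.

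\begin{lem}\label{scales}
There is a random variable $\Gamma\ge0$ with $\E\e^{c\Gamma}\le C$ such that
$$\sup_{t\le T}\sum_{k=1}^n\eta_k(t)\le Cn+\Gamma\qquad\text{for all }n\ge1.$$
\end{lem}

\begin{proof}
Fix $t$ and $n$. For $0\le j<n$, let $\xi_j^\pm$ be $2^{j/2}$ times the oscillation of $X$ on $(t\pm[2^{-j-1},2^{-j}])\cap[0,T]$. Define $\xi_n^\pm$ in the same way with $t\pm[0,2^{-n}]$. These intervals do not overlap, and each variable has a uniform Gaussian tail given the past of its interval. Summing oscillations gives, for $k\le n$,
$$[X]_{t,2^{-k}}\le C\sum_{j=0}^n2^{-|j-k|/2}(\xi_j^++\xi_j^-).$$

Put $I_0=(0,1]$ and $\xi_j^0=2^{-j}\sup_{\th\in I_j}[\Xi(\th,\cdot)-\Xi(\inf I_j,\cdot)]_{t,2^{-j}}$. These variables are independent of each other and of $X$. By scaling, each is stochastically dominated by $\sup_{\th\le1,\,s\in\R}|\Xi'(\th,s)|/(1+|s|)$ for a two-sided sheet $\Xi'$. This supremum has a Gaussian tail by Fernique's theorem. Since $[f]_{t,h}\le(h'/h)^{1/2}[f]_{t,h'}$ for $h\le h'$,
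$$\sup_{\th\in I_k}[\th^{-1/2}\Xi(\th,\cdot)]_{t,2^{-k}}\le C\sum_{j=0}^k2^{-(k-j)/2}\xi_j^0.$$
Young's convolution inequality now gives
$$\sum_{k=1}^n\eta_k(t)\le n+C\sum_{j=0}^n\{(\xi_j^+)^2+(\xi_j^-)^2+(\xi_j^0)^2\}.$$
Hence $\E\exp(c\sum_{k\le n}\eta_k(t))\le\e^{Cn}$.

By \eqref{slow}, $\Gamma_n=\sup_t\sum_{k\le n}\eta_k(t)$ is at most $16$ times the maximum over a grid of mesh $2^{-n}$. So $\E\e^{c\Gamma_n}\le\e^{Cn}$, with new constants. Take $\Gamma=\sup_n(\Gamma_n-C'n)^+$ with $C'$ large.
\end{proof}

\subsection{Proof of Proposition \ref{grad}}

First let $T\le1$. Fix $1<q_1<q$, and let $m=q_1/(q_1-1)$. Put
$$\ep_k=\ep(4^{k-1}),\qquad E_k=\{\ep_k\sup_t\eta_k(t)>\delta_0\}.$$
The Dini condition gives $\sum_k\ep_k<\infty$. Since $\ep_k$ is nonincreasing, $k\ep_k\to0$. Lemma \ref{scales} then gives, for every $M$,
\begin{equation}\label{bad}
\P(E_k)\le C\exp(Ck-c\delta_0/\ep_k)\le C_M\e^{-Mk}.
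\end{equation}

\emph{Step 1: a variation of the observation.} Let $\th_0=4^{k_0}$, with $k_0$ to be chosen. Let $\chi_\th$ be the indicator of the event that
$$\th>\th_0,\qquad\th|\Sigma_\th(t,s)|\le C_1k_\th(t,s),\qquad|n_\th(t)|\le C_1\qquad\text{for all }s,t.$$
This process is $(\sG_\th)$-adapted. By Lemma \ref{post} we can fix $C_1$ so that $\chi_\th=1$ outside $E_k$ whenever $\th\in I_k$ and $k>k_0$. Define the adapted $\Omega_T$-valued process $V$ by
\begin{equation}\label{V}
\th\,\partial_\th V_\th=\chi_\th(\th\Sigma_\th V_\th-V_\th+n_\th),\qquad V_\th=v\quad\text{for }\th\le\th_0.
\end{equation}
In the variable $\log\th$ this linear equation has bounded coefficients. Thus $\|V_\th\|_\infty\le C(1+\th)^C$. We claim that, for a suitable $k_0$,
\begin{equation}\label{Vbd}
\E\sup_\th\|V_\th\|_\infty^m\le C.
\end{equation}

Put $U=V-v$, and $e_\th(t)=\ep(\th)\eta(\th,t)+\1_{E_k}$ for $\th\in I_k$. For $\th>\th_0$, Lemma \ref{post} and the definition of $\chi$ give
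\begin{gather*}
\th\,\partial_\th U_\th=\{\th(A+\th)^{-1}-I\}U_\th+r_\th,\\
|r_\th(s)|\le Ce_\th(s)\Big(1+|U_\th(s)|+\int_0^Tk_\th(s,s')|U_\th(s')|\,\d s'\Big).
\end{gather*}
Because $A$ does not depend on $\th$, the propagator of the homogeneous equation from $\th'$ to $\th\ge\th'$ is explicit:
$$\Pi_{\th,\th'}=\frac{\th'}\th(A+\th)(A+\th')^{-1}=\frac{\th'}\th I+\Big(1-\frac{\th'}\th\Big)\th'(A+\th')^{-1}.$$

Fix $t$, and define the norms $\mathcal N_\th(f)=\sup_s\exp(-\frac{c_1}4\sqrt\th\,|s-t|)|f(s)|$. They decrease in $\th$. The kernel $k_\th$ defines an operator of norm at most $C$ for $\mathcal N_{\th'}$ whenever $\th'\le4\th$. With \eqref{slow}, this gives
$$\mathcal N_{4\th'}(\Pi_{\th,\th'}r_{\th'})\le C\mathcal N_{4\th'}(r_{\th'})\le Ce_{\th'}(t)\{1+\mathcal N_{\th'}(U_{\th'})\}.$$
On $[\th,4\th]$, the coefficients of \eqref{V} are bounded for $\mathcal N_{4\th}$. Duhamel's formula therefore yields
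$$\mathcal N_{4\th}(U_{4\th})\le C+C\mathcal N_{4\th}(U_\th)\le C+C\int_{\th_0}^{\th\vee\th_0}e_{\th'}(t)\{1+\mathcal N_{\th'}(U_{\th'})\}\frac{\d\th'}{\th'}.$$
By Gronwall's lemma, with $C$ independent of $k_0$,
$$\sup_\th|V_\th(t)|\le C\exp\Big(C\sum_{k>k_0}\ep_k\eta_k(t)+C\sum_{k\ge1}\1_{E_k}\Big).$$
Summation by parts with the nonincreasing sequence $\ep_k\wedge\ep_{k_0}$, together with Lemma \ref{scales}, gives
$$\sup_t\sum_{k>k_0}\ep_k\eta_k(t)\le C\sum_k\ep_k+\ep_{k_0}\Gamma.$$
The sum $\sum_k\1_{E_k}$ is at most the last index $k$ for which $E_k$ occurs. By \eqref{bad} it has exponential moments of all orders. Choosing $k_0$ so that $\ep_{k_0}$ is small proves \eqref{Vbd}.

\emph{Step 2: integration by parts.} Let $\Psi=\Psi(Y_\Theta)$ be a $C_b^\infty$ function of finitely many linear functionals of $Y_\Theta$. The process $g_\th=\partial_\th(\th V_\th)$ is adapted, and bounded on $[0,\Theta]$. Gaussian integration by parts in $\Xi$, given $W$, shows that
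$$\E\,D\Psi[\Theta V_\Theta]=\E\Big[\Psi\int_0^\Theta\<g_\th,\d\Xi_\th\>\Big].$$
We have $\d\Xi_\th=\d\hat\Xi_\th-(X-m_\th)\d\th$. By \eqref{filter},
$$\E_\Theta\int_0^\Theta\<g_\th,X-m_\th\>\d\th=\int_0^\Theta\<\th V_\th,\d m_\th\>=\int_0^\Theta\<\th\Sigma_\th V_\th,\d\hat\Xi_\th\>.$$
Equation \eqref{V} gives $g_\th-\th\Sigma_\th V_\th=n_\th-u_\th$, where
$$u_\th=(1-\chi_\th)(\th\Sigma_\th V_\th-V_\th+n_\th).$$
Combining these identities with \eqref{filter} and \eqref{score}, we obtain
\begin{equation}\label{ibp}
\na_v\E\Psi=\E\,D\Psi[\Theta V_\Theta]+\E\Big[(\Psi-\E\Psi)\int_0^\Theta\<u_\th,\d\hat\Xi_\th\>\Big].
\end{equation}

The operator norm of $\Sigma_\th$ is at most $\E_\th|X-x|_\HH^2$, which has bounded moments. The Burkholder--Davis--Gundy (BDG) inequality, \eqref{filter} and Lemma \ref{scorebd} control $\int|n_\th|_\HH^2\d\th$. With the polynomial bound on $V$, this gives
$$\Big\|\Big(\int_0^{4^k}|u_\th|_\HH^2\,\d\th\Big)^{1/2}\Big\|_{L^{2m}}\le C\e^{Ck}.$$
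For $k>k_0$, the process $u$ vanishes on $I_k$ outside $E_k$. By H\"older's inequality, \eqref{bad} and BDG, the stochastic integral in \eqref{ibp} is bounded in $L^m$, uniformly in $\Theta$.

Given $F=f(X_{t_1},\dots,X_{t_n})$, let $\Psi$ be $f$ evaluated at the averages of $Y_\Theta/\Theta$ over small intervals containing the $t_i$. Let $\Theta\to\infty$, and then shrink the intervals. The left side of \eqref{ibp} converges to $\na_v\E F$, because the flow $X^x$ is smooth. Using \eqref{Vbd}, we get
\begin{equation}\label{defect}
|\na_x\E F|\le C\big\||\na F|\big\|_{L^q}+C\|F-\E F\|_{L^{q_1}}.
\end{equation}

\emph{Step 3: removing the last term.} Let $L$ be the best constant in \eqref{G} over all starting points and all time intervals of length at most $T$. It is finite, since $a$ is smooth. We have
\begin{equation}\label{rep}
F=\E F+\int_0^T\<\mathcal Z_t,\d X_t\>,\qquad|\mathcal Z_t|\le L\big(\E[|\na F|^q|\sF_t]\big)^{1/q}.
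\end{equation}
Indeed, $\mathcal Z_t$ is the gradient of $\E[F|\sF_t]$ in the current position, with the earlier sampled values frozen. Since $q_1/q<1$, BDG and Doob's weak $L^1$ inequality give
$$\|F-\E F\|_{L^{q_1}}\le C\sqrt T\,L\big\||\na F|\big\|_{L^q}.$$
So \eqref{defect} implies $L\le C+C\sqrt T\,L$. This bounds $L$ for $T\le T_0(d,K,\phi,q)$.

Finally, suppose that \eqref{G} holds on two consecutive intervals with constants $L_1$ and $L_2$, and let $t$ be their common endpoint. The cylinder function $\tilde F=\E[F|\sF_t]$ satisfies $|\na\tilde F|\le(1+L_2)(\E[|\na F|^q|\sF_t])^{1/q}$. Hence \eqref{G} holds on the union with constant $L_1(1+L_2)$. This covers every $T$. \qed

\subsection{Adding a critical drift}

From now on constants may also depend on $T$ and $p$. By \cite[Theorem 1.4]{DKL}, (A1) implies a Gaussian upper bound for the transition density of the driftless equation. Together with (P1), it gives, for $0<t-s\le T$,
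\begin{equation}\label{heat}
|\na_x^ip(s,x;t,y)|\le C(t-s)^{-(d+i)/2}\e^{-c|x-y|^2/(t-s)},\qquad i=0,1.
\end{equation}
Write $\mathcal Gf(s,x)=\int_s^T\!\int p(s,x;t,y)f(t,y)\,\d y\,\d t$. Our use of Morrey potential estimates follows \cite{Ki,Kr2}.

\begin{lem}\label{drift}
Let $B=0$ and $a,b\in C_b^\infty$, and assume (A1). There is $\delta_1=\delta_1(d,p,K,\phi,T)>0$ such that $\|b\|_{p,R}\le\delta_1$ implies \eqref{PG}, with constants depending only on $d,p,K,\phi,T,R$.
\end{lem}

\begin{proof}
Parabolic scaling leaves the constants in \eqref{heat} unchanged, so we may take $R=1$. This changes the horizon, which we still call $T$. The choice of $\delta_1$ below uses only $d$, $p$ and the constants in \eqref{heat}.

\emph{Step 1: potentials.} For $0<\lambda<p$ and $j=1,2$ put
\begin{gather*}
[f]_\lambda=\sup_{r\le1,\,Q_r}r^\lambda\Big(\frac1{|Q_r|}\int_{Q_r}|f|^{p/\lambda}\Big)^{\lambda/p},\\
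\mathcal I_jf(s,x)=\int_s^\infty\!\!\int\e^{-(t-s)}(t-s)^{(j-d-2)/2}\e^{-c|x-y|^2/(t-s)}|f(t,y)|\,\d y\,\d t.
\end{gather*}
The norm $[f]_\lambda$ decreases in $\lambda$. Also $[fg]_{\lambda+\lambda'}\le[f]_\lambda[g]_{\lambda'}$ and $[b]_1\le\delta_1$. We need Adams' inequality \cite{A} in the form
\begin{equation}\label{adams}
[\mathcal I_jf]_{\lambda-j}\le C[f]_\lambda\quad(j<\lambda<p),\qquad\|\mathcal I_2f\|_\infty\le C[f]_{3/2}.
\end{equation}
We recall the proof. At parabolic distance $\varrho$, the kernel is at most $C\varrho^{j-d-2}\e^{-c\varrho}$. Summing over dyadic shells gives the second bound. It also shows that the part of $f$ at distance more than $r$ from $Q_r$ contributes at most $Cr^{j-\lambda}[f]_\lambda$ on $Q_r$. For the remaining part $f_1$, the same summation gives, for every $\varrho>0$,
$$\mathcal I_jf_1\le C(\varrho^j\mathcal Mf_1+\varrho^{j-\lambda}[f]_\lambda),$$
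where $\mathcal M$ is the parabolic maximal operator. Optimizing gives Hedberg's bound $\mathcal I_jf_1\le C(\mathcal Mf_1)^{1-j/\lambda}[f]_\lambda^{j/\lambda}$. The maximal theorem in $L^{p/\lambda}$ then proves \eqref{adams}.

Let $\E_0$ refer to the driftless equation and $\E$ to the equation with drift $b$. Put $\iota(s)=\e^{s-T}\1_{[0,T]}(s)$. By \eqref{heat}, $\iota|\mathcal Gf|\le C\mathcal I_2(\iota f)$ and $\iota|\na\mathcal Gf|\le C\mathcal I_1(\iota f)$. The bounded function
$$w(s,x)=\E_0^{s,x}\exp\Big(136K\int_s^T|b_t(X_t)|^2\d t\Big)$$
solves $w=1+136K\,\mathcal G(|b|^2w)$. With $\gamma=\min\{1,p-2\}/2$, \eqref{adams} gives $[\iota w]_\gamma\le1+C\delta_1^2[\iota w]_\gamma$. For small $\delta_1$, therefore, $[w]_\gamma\le2\e^T$.

For bounded $f$, let $u(s,x)=\E^{s,x}\int_s^Tf(t,X_t)\d t$. Then $u=\mathcal Gg$ with $g=f+\<b,\na u\>$, and $g$ is bounded. By \eqref{adams},
$$[\iota g]_{3/2}\le[f]_{3/2}+\delta_1[\iota\na u]_{1/2}\le[f]_{3/2}+C\delta_1[\iota g]_{3/2}.$$
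For small $\delta_1$ we obtain
\begin{equation}\label{krylov}
\sup_{s,x}\E^{s,x}\int_s^T|f(t,X_t)|\,\d t\le C\e^T[f]_{3/2}.
\end{equation}

\emph{Step 2: the tail bound.} For $t-s\le1$, rescale $[s,t]$ to unit length and apply \eqref{krylov} to the rescaled drift. This gives
\begin{equation}\label{sqrt}
\sup_x\E^{s,x}\int_s^t|b_u(X_u)|\,\d u\le C\sqrt{t-s}.
\end{equation}
For $\lambda\ge1$, apply Khasminskii's lemma on intervals of length $c\lambda^{-2}$. It yields $\E^{s,x}\exp(\lambda\int_s^T|b_t(X_t)|\d t)\le\e^{C\lambda^2}$. So the drift integral has a uniform Gaussian tail. The martingale part has one too, and the second condition in \eqref{PG} follows.

\emph{Step 3: the Poincar\'e inequality.} Use the driftless representation \eqref{rep} with $q=4/3$. It also holds almost surely for the equation with drift, because the two laws are equivalent. Let $D$ be the Girsanov density on $[t,T]$. The Cauchy--Schwarz inequality gives $\E_0[D^{-8}|\sF_t]\le w(t,X_t)^{1/2}$. By H\"older's inequality,
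$$\E_0[|\na F|^{4/3}|\sF_t]\le\big(\E[|\na F|^{3/2}|\sF_t]\big)^{8/9}\big(\E_0[D^{-8}|\sF_t]\big)^{1/9}.$$
Since $w\ge1$, it follows that
$$|\mathcal Z_t|\le Lw(t,X_t)N_t,\qquad N_t=\sup_{s\le t}\big(\E[|\na F|^{3/2}|\sF_s]\big)^{2/3}.$$
Doob's inequality gives $\E N_T^2\le C\E|\na F|^2$.

Let $\mathcal A_t=\int_0^t(w^2+w|b|)(s,X_s)\d s$. Since $\gamma\le\frac12$, we have $[w^2+w|b|]_{3/2}\le C$. So \eqref{krylov} gives $\E[\mathcal A_T-\mathcal A_t|\sF_t]\le C$. Put $\mathcal J_t=\int_0^tN\,\d\mathcal A$. Integration by parts against the increasing processes $N^2$ and $N$ gives
$$\E\int_0^TN^2\d\mathcal A\le C\E N_T^2,\qquad\E[\mathcal J_T-\mathcal J_t|\sF_t]\le C\E[N_T|\sF_t].$$
As in Garsia's lemma,
$$\E\mathcal J_T^2=2\E\int_0^T(\mathcal J_T-\mathcal J_t)\d\mathcal J_t\le C\E[N_T\mathcal J_T],$$
so $\E\mathcal J_T^2\le C\E N_T^2$. Splitting $\d X$ in \eqref{rep} into its martingale and drift parts, we conclude that
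$$\Var(F)\le\E(F-\E_0F)^2\le C\E\int_0^TN^2\d\mathcal A+C\E\mathcal J_T^2\le C\E|\na F|^2.\qedhere$$
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
\emph{Removing $B$.} As in \cite{SYZ}, a spatial mollification gives $B=\bar B+\hat B$, where $\hat B$, $\na\bar B$ and $\na^2\bar B$ are bounded. Let $\Upsilon_t$ be the inverse of the flow of $\bar B$. The first two spatial derivatives of $\Upsilon_t$ and $\Upsilon_t^{-1}$ are bounded. By It\^o's formula, $\Upsilon_t(X_t)$ has diffusion matrix and drift
$$(\na\Upsilon\,a\,\na\Upsilon^*)\circ\Upsilon^{-1},\qquad\big\{\na\Upsilon(b+\hat B)+\tfrac12\tr(a\na^2\Upsilon)\big\}\circ\Upsilon^{-1}.$$
The new matrix satisfies (A1), with modulus $C(\phi(r)+r)$. For $r\le R$, the new drift has $\|\cdot\|_{p,r}$-norm at most $C(\|b\|_{p,r}+r)$. This is at most $2C\delta$ for $r=R\wedge\delta$, and we choose $\delta$ so that $2C\delta\le\delta_1$. The induced map on $\Omega_T$ is bi-Lipschitz. It therefore suffices to prove the estimates when $B=0$.

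(1) For smooth coefficients, $T_2(C)$ follows from Lemmas \ref{drift} and \ref{general}. If $b$ is bounded and measurable, extend $a$ by $I$ outside $[0,T]$ and mollify $a$ and $b$ in space and time. This preserves (A1) and does not increase $\|b\|_{p,R}$. The laws converge weakly \cite[Section 11.3]{SV}. Thus $T_2(C)$, \eqref{krylov} and \eqref{sqrt} hold for the truncated equations, uniformly in $n$. In particular, every limit point of $(\P_n^x)$ satisfies $T_2(C)$.

By the Markov property, \eqref{sqrt} gives $\E|X_t-X_s|^4\le C(t-s)^2$, which proves tightness. To pass to the limit in the martingale problem, note that $|b|\1_{\{|b|>M\}}\le M^{-1/2}|b|^{3/2}$ and $[|b|^{3/2}]_{3/2}=[b]_1^{3/2}$. By \eqref{krylov}, this part of the drift contributes $O(M^{-1/2})$, uniformly in $n$ and in the limit. The remaining bounded coefficients can be approximated locally by continuous ones, again by \eqref{krylov}, since $[f]_{3/2}\le C\|f\|_{L^m(\R^{d+1})}$ for large $m$. So every limit point solves \eqref{sde}.

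Now let $\P$ be the law of a solution satisfying \eqref{energy}. For $\ep>0$ put
$$\tau_n=T\wedge\inf\Big\{t:\int_0^t(|b|^2\1_{\{|b|>n\}})(s,X_s)\,\d s\ge\ep\Big\}.$$
Use Girsanov's theorem to remove the drift $b\1_{\{|b|>n\}}$ up to $\tau_n$. The resulting measure is within $C\sqrt\ep$ of $\P$ in total variation. It agrees with $\P_n^x$ on $\sF_{\tau_n}$, by uniqueness for the stopped martingale problem. Since $\P(\tau_n<T)\to0$ and $\ep$ is arbitrary, $\P_n^x\to\P$ in total variation.

(2) Summing \eqref{heat} over dyadic time intervals gives $\E_0^{s,x}\int_s^t|b_u(X_u)|^2\d u\le C(t-s)^\alpha$. Khasminskii's lemma and Girsanov's theorem then produce a solution satisfying \eqref{energy}.

By lower semicontinuity, it suffices to prove \eqref{lip} for smooth coefficients, with a uniform constant. Here we use Zvonkin's transformation, as in \cite{SYZ}. On an interval of length $\tau\le1$ ending at $t_1$, let $u(s,x)=\E^{s,x}\int_s^{t_1}b_t(X_t)\d t$. Then $u=\mathcal G(b+(\na u)b)$, where $\mathcal G$ has terminal time $t_1$.

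By (P1), the difference $|\na p(s,x;t,y)-\na p(s,x';t,y)|$ is at most $C(|x-x'|/\sqrt{t-s})^{\alpha/2}$ times the sum of the gradient bounds \eqref{heat} at $x$ and $x'$, with a smaller $c$. Summing over $t-s\asymp r^2$ with $r$ dyadic, we get
$$\|\na u\|_\infty\le C\tau^{\alpha/2}(1+\|\na u\|_\infty),\qquad\sup_s[\na u(s,\cdot)]_{C^{\alpha/2}}\le C(1+\|\na u\|_\infty).$$
For small $\tau$ we have $\|\na u\|_\infty\le\frac12$, so $x\mapsto x+u(t,x)$ is bi-Lipschitz. The process $X_t+u(t,X_t)$ has no drift, and its diffusion matrix satisfies (A1) with modulus $C(\phi(r)+r^{\alpha/2})$. Proposition \ref{grad} thus gives \eqref{G} for $X$ on this interval, with $q=2$. The concatenation argument at the end of Section 4.3 extends it to $[0,T]$. Lemma \ref{curve}, applied to $\mu_s=\P^{x+s(y-x)}$, gives \eqref{lip}.

The last assertion follows by the argument of \cite{WZ}. Let $\Q$ have initial law $\nu$ and conditional laws $\Q^x$. Then
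\begin{align*}
H(\Q|\P^\mu)&=H(\nu|\mu)+\int H(\Q^x|\P^x)\,\nu(\d x),\\
\W_2(\Q,\P^\mu)^2&\le2\int\W_2(\Q^x,\P^x)^2\,\nu(\d x)+2C'^2\,\W_2(\nu,\mu)^2.
\end{align*}
So $T_2$ for $\mu$ implies $T_2$ for $\P^\mu$. The converse holds because $\xi\mapsto\xi_0$ is $1$-Lipschitz.
\end{proof}

\section{Proof of Theorem \ref{sharp}}

It suffices to treat $d=1$, since independent Brownian coordinates can be added and then projected away. We construct functionals whose variance stays bounded below while their gradients tend to zero. Coefficients oscillating on many scales were used in \cite{FK} to produce singular transition probabilities. Here the oscillations are placed in the gaps of a Cantor set of times, and are tested against a Riesz product.

Let $M\ge1$ and an integer $N\ge6$ be absolute constants, to be fixed below. Put
$$\omega_k=\tfrac18\phi(N^{-k}),\qquad\varrho_k(x)=1-\omega_k\cos(N^kx),\qquad l_k=\frac{16MN^{-2k}}{1-16N^{-2}}.$$
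Since $\phi\notin\mathscr D$, we have $\sum_k\omega_k=\infty$. Note that $l_k=16(MN^{-2k}+l_{k+1})$. A \emph{$k$-block} is a time interval of length $l_k$, divided into $16$ equal parts. Each part consists of a \emph{$k$-gap} of length $MN^{-2k}$ followed by a $(k+1)$-block.

Choose $k_0$ so that $\omega_{k_0}\le\frac12$, $l_{k_0}\le T/2$ and $2\pi N^{-k_0}\le\frac12\sqrt{T/2}$. Place one $k_0$-block starting at time $T/2$. Set $a_t=1/\varrho_k$ on every $k$-gap inside it, $k\ge k_0$, and set $a_t=1$ at all other times. Then $\frac23\le a\le2$. On a $k$-gap, the concavity of $\phi$ gives
$$|a_t(x)-a_t(y)|\le4\omega_k\min\{2,N^k|x-y|\}\le\phi(|x-y|).$$
The martingale problem is well posed \cite[Chapter 7]{SV}. Throughout a $k$-block, $a_t$ has period $2\pi N^{-k}$ and $|a_t-1|\le2\omega_k$.

Fix $n\ge k_0$. For a $k$-block with $k\le n+1$, let $\mu_k$ be the uniform probability on the left endpoints of the $(n+1)$-blocks it contains. Define
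$$\nu_k(x)=\prod_{j=k}^n\big(1+\cos(N^jx)\big),\qquad A_k=\int\nu_k(X_t)\,\mu_k(\d t).$$
Write $\E_x$ for the expectation when $X$ starts at $x$ at the beginning of the block in question, and write $\av$ for the mean of a periodic function. Put
$$m_k=\av(x\mapsto\E_xA_k),\qquad s_k=\sup_x(\E_xA_k^2)^{1/2}.$$
These numbers are the same for all $k$-blocks, and $m_{n+1}=s_{n+1}=1$.

\begin{lem}\label{rec}
For suitable $M$ and $N$, we have $s_{k_0}\le2\prod_{k=k_0}^n(1-\omega_k/4)$.
\end{lem}

\begin{proof}
All constants in this proof are absolute. Let $k_0\le k\le n$. On a $(k+1)$-block put
$$A'=\int\nu_k(X_t)\,\mu_{k+1}(\d t),\qquad f(x)=\E_xA',\qquad g(x)=\E_xA_{k+1}.$$
Then $0\le A'\le2A_{k+1}$. The function $f$ has period $2\pi N^{-k}$, and $g$ has period $2\pi N^{-k-1}$.

Translating $x$ by $2\pi jN^{-k-1}$ translates the path in law and leaves $\nu_{k+1}$ unchanged. Averaging over $0\le j<N$ removes the term $\cos(N^kX_t)$. Hence $\av f=m_{k+1}$ exactly. By the Cauchy--Schwarz and Doob inequalities,
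$$|f(x)-(1+\cos N^kx)g(x)|\le CN^k\sqrt{l_{k+1}}\,s_{k+1}\le C\sqrt M\,N^{-1}s_{k+1}.$$
The function $g$ has no Fourier modes at the frequencies $N^k$ and $2N^k$. Therefore
\begin{equation}\label{gain}
\av(\varrho_kf)\le(1-\omega_k/2)m_{k+1}+C\omega_k\sqrt M\,N^{-1}s_{k+1}.
\end{equation}

Let $\mathcal P$ be the transition operator across a $k$-gap, and put $f_0=\mathcal Pf-\av(\varrho_kf)$. After rescaling, $\mathcal P$ is the time-$M$ semigroup of $\frac12(1-\omega_k\cos x)^{-1}\partial_x^2$ on the circle. These operators are reversible with density $1-\omega_k\cos x$. They have uniformly smooth coefficients and a uniform spectral gap. Hence
\begin{equation}\label{gap}
\av(\varrho_kf_0)=0,\qquad\|f_0\|_\infty+N^{-2k}\|f_0''\|_\infty\le C\e^{-cM}s_{k+1}.
\end{equation}
In particular, $|\av f_0|=|\av((1-\varrho_k)f_0)|\le C\omega_k\e^{-cM}s_{k+1}$.

Start $X$ at the beginning of a $k$-block, uniformly distributed over a period, and let $t$ lie in the block. Apply It\^o's formula to $(\e^{(t-s)\partial_x^2/2}f_0)(X_s)$. Since $|a-1|\le2\omega_k$ and $f_0''$ has mean zero,
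$$|\E f_0(X_t)-\av f_0|\le C\omega_k\int_0^\infty\e^{-N^{2k}u/2}\|f_0''\|_\infty\,\d u\le C\omega_k\e^{-cM}s_{k+1}.$$
Now $A_k$ is the average of $16$ functionals of the form $A'$, each preceded by a gap. Taking for $t$ the starting times of these gaps and using \eqref{gain}, we get
$$m_k\le(1-\omega_k/2)m_{k+1}+\ep\,\omega_ks_{k+1},\qquad\ep=C(\e^{-cM}+\sqrt M/N).$$

In the expansion of $\E_xA_k^2$, each of the $16$ diagonal terms is at most $4s_{k+1}^2/16^2$. Each off-diagonal term is at most $\|\mathcal Pf\|_\infty^2/16^2$, by the Markov property at the beginnings of the two gaps. Thus \eqref{gain} and \eqref{gap} give
$$s_k^2\le\tfrac14s_{k+1}^2+(m_{k+1}+\ep s_{k+1})^2.$$

Choose $M$ and then $N$ so that $\ep\le1/20$. Suppose that $m_{k+1}\le\lambda$ and $s_{k+1}\le2\lambda$. Then $m_k\le(1-\omega_k/4)\lambda$, and $s_k^2\le2.21\lambda^2\le4(1-\omega_k/4)^2\lambda^2$. Downward induction from $k=n+1$ proves the lemma.
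\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{sharp}]
Suppose that the law $\P$ of the solution, started at some $x$, satisfies $T_2(C)$. We first recall why this implies a Poincar\'e inequality \cite{OV}. Let $F=f(X_{t_1},\dots,X_{t_j})$, where $f$ has bounded first and second derivatives. Let $G$ be bounded with $\E G=0$, and put $\Q=(1+\ep G)\P$ for small $\ep>0$. Taylor's formula along an optimal coupling gives
$$\ep\,\E[GF]\le\big\||\na F|\big\|_{L^2}\W_2(\Q,\P)+C_f\W_2(\Q,\P)^2.$$
Also $\W_2(\Q,\P)^2\le2CH(\Q|\P)\le2C\ep^2\E G^2$. Letting $\ep\to0$ and optimizing in $G$, we obtain
\begin{equation}\label{PI}
\Var(F)\le2C\,\E|\na F|^2.
\end{equation}

With $\nu_{k_0}$ and $\mu_{k_0}$ constructed at depth $n$, take
$$f_n(y)=\int_0^y\nu_{k_0}(z)\,\d z,\qquad F_n=\int f_n(X_t)\,\mu_{k_0}(\d t).$$
Then $|\na F_n|=A_{k_0}$. By Lemma \ref{rec} and $\sum_k\omega_k=\infty$, we have $\E|\na F_n|^2\to0$.

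On the other hand, $\nu_{k_0}$ is nonnegative, with mean $1$ and period $2\pi N^{-k_0}$. Hence $|f_n(y)-y|\le2\pi N^{-k_0}$. Since $X$ is a martingale and $\mu_{k_0}$ is supported in $[T/2,T]$,
$$\Var\Big(\int X_t\,\mu_{k_0}(\d t)\Big)\ge\Var(X_{T/2})=T/2.$$
By the choice of $k_0$, $\Var(F_n)\ge T/8$ for all $n$. This contradicts \eqref{PI}.
\end{proof}

\end{document}
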